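# Optimal Elicitation of Sensitive Information under Stigma and Lying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely a survey can estimate the prevalence of a sensitive trait when respondents misreport strategically. Respondents weigh a concave cost of falsifying facts against the interviewer's posterior belief that they have the trait, on which they put a private weight of at most $S$. The researcher knows $S$, the cost function and the interviewer's prior about the facts. She may supply private nonsensitive items with any distribution and may select the equilibrium. For every fixed cost function we find the minimax mean squared error over all questionnaires and estimators, with its constant, as $S$ grows and the sample size $n$ grows sufficiently faster. It is of order $S/n$ if lying costs are unbounded and $S^2/n$ if they are bounded. A weighted list experiment with a new control group attains it, and recovers the joint distribution of the trait and related facts without conditional independence. With a single fact, linear costs and integer $S$, a binomial list experiment is exactly optimal for unbiased estimation at the prior prevalence, and is essentially the only truthful questionnaire with this property.

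## 1 Introduction

Much of what we know about discrimination, drug use and corruption comes from people who have a reason to hide the truth. Survey methods respond in two ways. One is to blur the answer, as in randomized response (Warner, 1965) and list experiments (LE; Raghavarao and Federer, 1979). The other is to ask more questions. An and Liu (2020) reject their model of LE for more than half of the questions they examine. They propose the multiple response technique (MRT), which identifies prevalence from three related answers that are independent given the trait and covariates. They leave the optimal design of the questions open.

The difficulty is that misreporting responds to the design. An answer that informs the researcher also exposes the respondent. To compare methods, one must hold preferences fixed and let misreporting adjust. We do so in a model where respondents dislike both lying and being suspected, and we optimize over all questionnaires.

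Our main result is the minimax risk. Let $\delta_0$ be the interviewer's prior probability of the trait, and let $\omega=\delta_0(1-\delta_0)$. Let $S$ bound the weight on suspicion, and let $\bar c$ be the supremum of the lying cost, both in units of the cost of one false fact. For a fixed cost function, as $S\to\infty$ and the right-hand side tends to zero,

$$
\text{minimax mean squared error}\ \sim\
\begin{cases}
\dfrac{\omega S}{nW}, & \bar c=\infty,\\[3mm]
\dfrac{4\omega^2S^2}{n\bar c^{\,2}}, & \bar c<\infty.
\end{cases}
\tag{1}
$$

Here $W$ is the transport distance, under the prior and in lying costs, between people with and without the trait. The lower bound covers equilibria with any amount of misreporting. For truthful surveys we also obtain one formula that joins the two regimes.

The analysis has three implications for design. First, when lying costs are unbounded, suitable lists need an order of magnitude fewer respondents in the worst case than Warner's method or any fixed set of direct questions, including MRT. With a single fact, linear costs and integer $S$, the optimum is exact: add $S-1$ independent items, each as common as the trait is believed to be. Second, related questions divide the required sample by $W$ when costs are unbounded, and have no first-order value otherwise. Third, this gain does not require conditional independence. Our control group gives an answer that carries no suspicion, yet it removes the unknown distribution of the related facts from the list mean.

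This paper contributes to the economic analysis of sensitive surveys. Ljungqvist (1993) and Blume, Lai and Lim (2019) model randomized response as a trade-off between honesty and stigma. Fisher and Flannery (2023) characterize the truthful parameters and the interviewer's choice within that family. We adopt this trade-off and, as in Kartik (2009), allow larger lies to cost more. Chassang and Padró i Miquel (2019) study the garbling of reports, and Flannery (2018) gives the researcher private information. To our knowledge, no earlier result identifies an optimal questionnaire among all questionnaires in such a model.

We also add to the statistical comparison of methods. LE is known to be noisy (Blair, Coppock and Moor, 2020), and randomized response is optimal for a binary trait under local differential privacy (Kairouz, Oh and Viswanath, 2016; Steinberger, 2024). Our results show that the ranking can reverse when the constraint is the respondent's incentive to lie. They are related to work on information lost through manipulation (Frankel and Kartik, 2019; Perez-Richet and Skreta, 2022; Ball, 2025).

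Several ingredients are borrowed. Lists of fair items with a known distribution appear in Petróczi et al. (2011). Our noise is Huber's (1964) least favorable distribution, and our control answer is a privacy-preserving signal in the sense of Strack and Yang (2024). The lower bounds use an envelope argument (Milgrom and Segal, 2002) and test functions of the kind used in Stein's method.

Section 2 presents the model and the bounds. Section 3 gives the exact solution for a single fact. Section 4 treats related questions and general costs, and Section 5 concludes. Proofs and an extension are in the Appendix.

## 2 Surveys with Strategic Misreporting

### 2.1 The model

A respondent knows $K\ge1$ facts about herself, $V\in\{0,1\}^K$. The first, $V_1=X^*$, is the sensitive trait, and the others may be related to it. She also has a private stigma weight $s\in[0,S]$. We draw $n$ respondents independently from an unknown and unrestricted distribution $Q$ of $(V,s)$. The target is $\delta=Q(X^*=1)$.

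A *form*, or questionnaire, has two parts:

- A vector $U\in\{0,1\}^J$ of nonsensitive items, seen only by the respondent and independent of $(V,s)$. The researcher chooses $J\geq0$ and the distribution of $U$, for example by dealing cards.
- A rule $a$ from $\{0,1\}^{K+J}$ onto a set of answers. The respondent is asked to report $a(V,U)$.

Direct questions and MRT have $a(v,u)=v$. Warner's method has $a(v,u)=v_1+u_1 \bmod 2$. LE has $a(v,u)=v_1+\sum_j u_j$. A *survey* assigns one form to each respondent in advance.

Write $|v-v'|$ for the number of coordinates in which two vectors differ.

**Assumption 1.** *Falsifying $j$ facts or items costs $c(j)$, where $c$ is nondecreasing and concave, $c(0)=0$ and $c(1)=1$. The cost of answer $y$ is*

$$
C(y\mid v,u)=\min\{c(|v-v'|+|u-u'|):a(v',u')=y\}.
$$

The respondent thus pays for the cheapest story that supports her answer. The assumption includes a fixed cost of lying, $c(j)=\min(j,1)$, and the linear cost $c(j)=j$. Put $\bar c=\sup_j c(j)\in[1,\infty]$.

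**Assumption 2.** *The interviewer has a prior on $(V,s)$ whose marginal on $V$ is $P$, with $\delta_0=P(X^*=1)\in(0,1)$. After seeing a respondent's form and answer $y$, he assigns probability $\mu(y)$ to $X^*=1$. In an equilibrium, every type $(v,u,s)$ chooses, possibly at random, an answer that minimizes*

$$
s\mu(y)+C(y\mid v,u),
$$

*and $\mu$ follows from the prior by Bayes' rule wherever possible.*

The researcher knows $P$, $c$ and $S$. The prior need not be correct: it determines behavior, while $Q$ determines who is sampled. Appendix B allows $P$ to be known only approximately.

A form is *truthful* if it has an equilibrium in which every type reports $a(v,u)$. This depends on the prior only through $P$. For a truthful form we use that equilibrium unless stated otherwise. Define

$$
\mathcal R_n=\inf_{\text{surveys}}\ \sup_{\text{priors with marginal }P}\ \inf_{\text{equilibria},\ \hat\delta}\ \sup_Q\ \mathbb E_Q(\hat\delta-\delta)^2 .
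$$

Let $\mathcal R_n^{\rm tr}\ge\mathcal R_n$ be the same quantity restricted to truthful forms and their truthful equilibria.

### 2.2 Bounds on information

Let $P_x$ be the distribution of $V$ given $X^*=x$ under $P$. Write $\mathbb E_x$ for the corresponding expectation, and $\omega=\delta_0(1-\delta_0)$. Define the transport distance

$$
W=\min\{\mathbb E\,c(|V^1-V^0|):V^0\sim P_0,\ V^1\sim P_1\}\in[1,K],
$$

where the minimum is over joint distributions. It is the least average cost at which people with the trait could pass for a sample of people without it. Let

$$
N(z)=\int_0^z e^{-t^2/2}dt,\qquad
\Psi(z)=\frac{N(z)}{N(z)+e^{-z^2/2}/z},\qquad \Psi(\infty)=1,
$$

and

$$
k=\frac{\bar c}{2\sqrt{\omega WS}},\qquad \kappa=\frac{\omega S}{W\,\Psi(k)}. \tag{2}
$$

The ratio $\Psi/(1-\Psi)=ze^{z^2/2}N(z)$ is increasing, is at least $z^2$, and is asymptotic to $z^2$ at zero. Hence $\Psi$ is increasing, and

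$$
\frac{\Psi(z)}{\min(1,z^2)}\ \text{ is continuous, is at least } \tfrac12,\ \text{ and tends to 1 as } z\to0 \text{ or } z\to\infty. \tag{3}
$$

Fix a form, a prior under which $s$ is independent of $V$, and an equilibrium. Let $Q_\delta$ be the population that differs from the prior only in having prevalence $\delta$. Under $Q_\delta$ the answer $Y$ has distribution $q_\delta=(1-\delta)q_0+\delta q_1$. Its Fisher information at $\delta_0$ is

$$
I=\sum_{y:\,q_{\delta_0}(y)>0}\frac{(q_1(y)-q_0(y))^2}{q_{\delta_0}(y)}.
$$

Bayes' rule gives $\mu-\delta_0=\omega(q_1-q_0)/q_{\delta_0}$. Therefore, under the prior,

$$
\mathbb E_1\mu(Y)-\mathbb E_0\mu(Y)=\omega I,\qquad \operatorname{Var}\mu(Y)=\omega^2I. \tag{4}
$$

The researcher's information is thus proportional to the extra suspicion borne by people with the trait. Incentives limit that suspicion.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, with $s$ independent of $V$ under the prior.*

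*(i) If $s$ is uniform on $[0,S]$, then $I\le W/(\omega S)$ in every equilibrium of every form.*

*(ii) If $s=S$ almost surely, then $I\le D^2/(2\omega S)^2$ in every equilibrium of every form, where $D=\max_{y,v,u}C(y\mid v,u)\le c(K+J)$.*

*(iii) In truthful equilibria, $I\le(1+o(1))/\kappa$ as $S\to\infty$, uniformly over forms and cost functions, for fixed $K$ and $P$.*

*Proof.* See Appendix A.

Part (i) cannot be obtained by restricting attention to truthful forms. Costly lies can serve as signals, so a form that induces lying might be the more informative one. The uniform distribution of $s$ is what limits such gains.

**Corollary 1.** *If every form in a survey has $I\le I^*$, then for every estimator and every $\varepsilon\in(0,1)$,*

$$
\sup_{|\delta-\delta_0|\le\varepsilon\omega}\mathbb E_{Q_\delta}(\hat\delta-\delta)^2\ \ge\
\left(\frac{nI^*}{1-\varepsilon}+\frac{10}{\varepsilon^2\omega^2}\right)^{-1}.
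$$

*Proof.* See Appendix A.

These bounds apply even to a researcher who knows all the misreporting probabilities. They also show why some limit on stigma is needed: for fixed $n$, the risk stays away from zero as $S\to\infty$, by an amount that does not depend on $n$.

## 3 List Experiments

We first consider a single fact, so that $K=W=1$. The *binomial list* adds $S-1$ independent items, each true with probability $\delta_0$, and asks for the total count.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $K=1$, $c(j)=j$, and $S$ is a positive integer.*

*(i) The binomial list is truthful and has $I=1/(\omega S)$. The estimator $\bar Y-(S-1)\delta_0$ is unbiased for every $Q$, with variance $\{(S-1)\omega+\delta(1-\delta)\}/n$.*

*(ii) Under the prior of Proposition 1(i), and for every $n$, no survey, equilibrium and unbiased estimator has a smaller variance at $Q_{\delta_0}$.*

*(iii) If a truthful form has $I=1/(\omega S)$, then $S\mu(Y)=X^*+R$ almost surely, where $R$ is independent of $X^*$ and is $\operatorname{Binomial}(S-1,\delta_0)$. Up to merging and relabeling answers, the form yields the answer of the binomial list.*

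*(iv) Suppose that under the prior $s$ is independent of $X^*$, $\Pr(s<1)>0$ and $\Pr(s=S)=0$. Then answers to the binomial list are almost surely truthful in every equilibrium in which behavior depends on $(V,U)$ only through the true count.*

*Proof.* See Appendix A.

To the interviewer, the trait is exchangeable with the other items, so a count of $y$ gives $\mu(y)=y/S$. Each false item removes suspicion $1/S$, which is just too little to tempt anyone. The list uses the full tolerance of the most concerned respondent at every realization of $U$.

For comparison, Warner's method has $D=1$, and three direct questions have $D\le3$. By Proposition 1(ii), their worst-case risks are at least of order $S^2/n$ in large samples. The difference matters for short lists too. If $\delta_0=1/2$ and $S=5$, a list with four fair items has variance at most $1.25/n$. When $s=S$, an unbiased estimator based on Warner's method has variance at least $6.25/n$ at $\delta_0$, whatever coin is used.

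## 4 Lists with Multiple Related Questions

### 4.1 The design

We now allow any $K$, $P$ and $c$. Write $[x]_a^b$ for $x$ censored to the interval $[a,b]$.

**Treatment group.** By Kantorovich–Rubinstein duality for the metric $c(|v-v'|)$, there is a function $\phi:\{0,1\}^K\to[0,K]$ with

$$
|\phi(v)-\phi(v')|\le c(|v-v'|),\qquad \mathbb E_1\phi-\mathbb E_0\phi=W. \tag{5}
$$

Fix $\varepsilon\in(0,1)$ and set

$$
L=\big\lceil\operatorname{median}(S^{1/4},\ \bar c/2,\ S^{3/4})\big\rceil,\qquad \lambda=\max(1,2L/\bar c),
$$

$$
\sigma^2=(1+\varepsilon)\lambda\omega WS,\qquad \rho=(1+\varepsilon/2)\lambda .
$$

Once $L>K/\varepsilon$, we have $(2L+K)/\rho<\bar c$. We can then choose integers $l_0$ and $M$ with

$$
c(l_0)\ge(2L+K)/\rho,\qquad M\ge\max(S,\ 2l_0/\varepsilon). \tag{6}
$$

Let $T(v)=\lfloor M\phi(v)\rfloor/M$. Let $R$ take values in $\mathbb Z/M$ with probabilities proportional to $e^{-H(r)}$, where

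$$
H(0)=0,\qquad H'(r)=[r]_{-L}^{L}/\sigma^2 .
$$

The treatment group reports

$$
Y=[T(V)+R]_{-L}^{L+K}. \tag{7}
$$

This is a finite form, because only $[R]_{-L-K}^{L+K}$ matters. We represent that variable as $\sum_jU_j/M-L-K$, using $J=2M(L+K)$ items. After rescaling, (7) is an integer score of the facts plus a count of nonsensitive items, with the extreme totals pooled.

**Control group.** Each respondent privately draws two fictitious profiles, $U^0\sim P_0$ and $U^1\sim P_1$, independently. She replaces the one that matches her trait by her own profile, and reports the ordered pair:

$$
(A^0,A^1)=\begin{cases}(V,U^1),&X^*=0,\\ (U^0,V),&X^*=1.\end{cases}
$$

Under the prior, the pair has distribution $P_0\otimes P_1$ in both cases. The form is therefore truthful, with $\mu\equiv\delta_0$. We assign $n_0=\lceil n/\sqrt S\rceil$ respondents to it.

### 4.2 Identification and estimation

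For a function $g$ of the facts, put $\Delta_g=\mathbb E_1g-\mathbb E_0g$. Let $\bar G_g$ be the control-group mean of $g(A^0)+g(A^1)-\mathbb E_1g$. The fictitious profile contributes $\delta\,\mathbb E_0g+(1-\delta)\mathbb E_1g$ on average. Hence, for every population $Q$,

$$
\mathbb E_Q\bar G_g=\mathbb E_Q\,g(V)-\delta\Delta_g . \tag{8}
$$

The function $h(v)=\mathbb E[Y\mid V=v]$ is known from (7), and the treatment-group mean $\bar Y$ has expectation $\mathbb E_Qh(V)$. This suggests the mean-difference estimator

$$
\hat\delta=\frac{\bar Y-\bar G_h}{\Delta_h}. \tag{9}
$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Fix $K$, $P$ and $\beta>0$. There is an $\varepsilon>0$ such that the following holds for all sufficiently large $S$, all cost functions and all $n\ge S$. Both forms are truthful, and for every $Q$ the estimator (9) is unbiased with variance at most $(1+\beta)\kappa/n$.*

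*Proof.* See Appendix A.

Combining the design with the bounds of Section 2 gives the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $K$ and $P$, and let $S\to\infty$ and $n/\kappa\to\infty$.*

*(i) For every fixed cost function, $\mathcal R_n\sim\mathcal R_n^{\rm tr}\sim\kappa/n$. That is, (1) holds.*

*(ii) If the cost function varies arbitrarily with $S$, then $\mathcal R_n^{\rm tr}\sim\kappa/n$ still holds, and $\mathcal R_n\ge(\tfrac12-o(1))\kappa/n$.*

*Proof.* See Appendix A.

By part (i), a researcher gains nothing to first order by inducing lies and correcting for them. Part (ii) locates the transition between the two regimes at $\bar c$ of order $\sqrt S$. Far above this level, the noise in (7) is nearly Gaussian and the pooled answers are rare. Far below it, almost all answers fall in the two pooled categories, and the list behaves like a yes-no randomized response.

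The same survey recovers the disaggregated information that motivates MRT.

**Corollary 2.** *In the setting of Theorem 2, for every function $g$ of the facts, $\bar G_g+\Delta_g\hat\delta$ is unbiased for $\mathbb E_Qg(V)$. In particular, the joint distribution of $V$ is identified. If $g$ is fixed and $\Delta_g\ne0$, Theorem 2 holds for the target $\mathbb E_Qg(V)$ with the risks multiplied by $\Delta_g^2$.*

*Proof.* See Appendix A.

No restriction is placed on the dependence among the facts. The behavioral model takes the place of the conditional independence assumed by An and Liu (2020), so neither set of assumptions contains the other.

### 4.3 The value of related questions

With linear costs no weighting is needed. Each function $\lfloor\phi+t\rfloor$ satisfies the inequality in (5), and their average over $t\in[0,1)$ is $\phi$. So $\phi$ can be chosen integer-valued, and we may take $M=1$.

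Suppose further that the interviewer regards the related facts as independent given the trait, and as more common among those who have it. Coupling each coordinate monotonically shows that the plain count $\phi(v)=\sum_jv_j$ satisfies (5), with

$$
W=1+\sum_{j\ge2}\{P_1(V_j=1)-P_0(V_j=1)\}.
$$

The recommendation is then to put the related questions into the list.

As an illustration, take the prior from the overall estimates of An and Liu (2020) for sexual orientation. The two conditional probabilities are 1.000 and 0.029 for same-sex attraction, and 0.756 and 0.098 for same-sex experience. Then $W\approx2.63$, and the two related questions reduce the asymptotically required sample by about 62%.

## 5 Conclusions

In a model of stigma and costly lying, we have found the best asymptotic precision available from any questionnaire, and a list experiment that attains it. The shape of the lying cost determines both the advantage of lists and the value of related questions. Measuring that shape in surveys, along the lines of Gneezy, Kajackaite and Sobel (2018), would therefore guide the choice of method.

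The results have limits. Only one trait is stigmatized, and we do not model inattention or refusal. The general design may need many nonsensitive items. Its guarantee concerns the truthful equilibrium, and we prove uniqueness only in the setting of Theorem 1(iv). Finally, when $\bar c$ grows like $\sqrt S$, we do not know whether untruthful surveys improve on truthful ones. Theorem 2 limits any improvement to a factor of two.

# Appendix

## A Proofs

### Proof of Proposition 1

**(i)** The function $c$ is nondecreasing and, by concavity, subadditive. Hence

$$
|C(y\mid v,u)-C(y\mid v',u)|\le c(|v-v'|).
$$

The value function $\Lambda(v,u,s)=\min_y\{s\mu(y)+C(y\mid v,u)\}$ inherits this bound.

As a function of $s$, $\Lambda$ is the minimum of finitely many affine functions, and $\Lambda(v,u,0)=0$. Except at finitely many $s$, every optimal answer satisfies $\mu(y)=\partial\Lambda/\partial s$. Since $s$ is uniform and independent of $(V,U)$,

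$$
\mathbb E[\mu(Y)\mid V=v,U=u]=\frac1S\int_0^S\frac{\partial\Lambda}{\partial s}\,ds=\frac{\Lambda(v,u,S)}{S}.
$$

Let $(V^0,V^1)$ attain $W$ and be independent of $U$. By (4),

$$
\omega I=\frac1S\,\mathbb E\{\Lambda(V^1,U,S)-\Lambda(V^0,U,S)\}\le\frac WS .
$$

The same argument applies if a trusted device garbles the answer before anyone sees it. One replaces $\mu(y)$ in $\Lambda$ by the expected posterior that follows $y$. Such a device therefore cannot improve on this bound.

**(ii)** An answer $y$ of positive probability is optimal for some type with $s=S$. Hence $S\mu(y)\le S\mu(y')+D$ for every $y'$. Thus $\mu(Y)$ lies almost surely in an interval of length $D/S$, and its variance is at most $D^2/(4S^2)$. Now apply (4).

**(iii)** Put $\tau=\sqrt{\omega WS}$ and $Z(v,u)=S\{\mu(a(v,u))-\delta_0\}/\tau$. Write $Z=Z(V,U)$. Then $\mathbb EZ=0$, and (4) gives $I=W\,\mathbb EZ^2/(\omega S)$. We must show that $\mathbb EZ^2\le(1+o(1))\Psi(k)$.

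*Step 1: an inequality for test functions.* Truthfulness at $s=S$ gives

$$
|Z(v,u)-Z(v',u)|\le c(|v-v'|)/\tau\le K/\tau. \tag{A.1}
$$

It also places all values of $Z(\cdot,\cdot)$ in an interval of length $\bar c/\tau=2k$. Let $g$ be nondecreasing and twice continuously differentiable on that interval. Since $\mathbb E[X^*\mid Y]=\mu(Y)$,

$$
\mathbb E[Zg(Z)]=\frac S\tau\,\mathbb E[(X^*-\delta_0)g(Z)]=\frac\tau W\{\mathbb E_1g(Z)-\mathbb E_0g(Z)\}.
$$

Condition on $U=u$. By (A.1), on the convex hull of the values $Z(\cdot,u)$,

$$
0\le g'\le \mathbb E[g'(Z)\mid U=u]+K\|g''\|_\infty/\tau .
$$

By (A.1) and the optimal coupling, the conditional difference of means is at most $W/\tau$ times this upper bound. Averaging over $u$ yields

$$
\mathbb E[Zg(Z)-g'(Z)]\le K\|g''\|_\infty/\tau. \tag{A.2}
$$

Taking $g(z)=z$ gives $\mathbb EZ^2\le1$. The length of the interval gives $\mathbb EZ^2\le k^2$. By (3), this settles the cases $k\to\infty$ and $k\to0$. Passing to subsequences, it remains to treat $k$ in a compact subset of $(0,\infty)$.

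*Step 2: the test function.* Because $\mathbb EZ=0$, the interval can be written $[-z_-,z_+]$ with $z_\pm\ge0$ and $z_-+z_+=2k$. Set

$$
\alpha=\frac{\Psi(k)}{1-\Psi(k)}=ke^{k^2/2}N(k),\qquad F(z)=\frac{\alpha e^{-z^2/2}}z-N(z)\quad(z>0).
$$

The function $F$ is decreasing and $F(k)=0$. It is convex, since

$$
F''(z)=e^{-z^2/2}\{\alpha(z+z^{-1}+2z^{-3})+z\}>0.
$$

Hence $F(z_-)+F(z_+)\ge0$, with the convention $F(0)=\infty$.

Let $b=F(z_+)$ if $z_+\ge k$, and $b=-F(z_-)$ otherwise. Then $|b|\le N(\infty)$. Moreover, $b\le F$ on $(0,z_+]$ and $-b\le F$ on $(0,z_-]$. Since $N$ is odd, these two inequalities say that the function $\gamma(z)=e^{z^2/2}\{b+N(z)\}$ satisfies $z\gamma(z)\le\alpha$ on $[-z_-,z_+]$.

Take $g(z)=z-(1-\Psi(k))\gamma(z)$. Using $\gamma'=z\gamma+1$, we obtain on this interval

$$
g'(z)=\Psi(k)-(1-\Psi(k))z\gamma(z)\ge0,\qquad zg(z)-g'(z)=z^2-\Psi(k).
$$

Both $b$ and the interval are bounded, so $\|g''\|_\infty=O(1)$. Then (A.2) gives $\mathbb EZ^2\le\Psi(k)+O(S^{-1/2})$. ∎

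### Proof of Corollary 1

We use the van Trees inequality (Gill and Levit, 1995). Let the parameter have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the sample has a smooth likelihood with information at most $I_1$ on that interval. Then every estimator has average squared error at least $1/(I_0+I_1)$.

Here the sample space is finite and the likelihood is polynomial in $\delta$. For $|\delta-\delta_0|\le\varepsilon\omega$ we have $q_\delta\ge(1-\varepsilon)q_{\delta_0}$. So we may take $I_1=nI^*/(1-\varepsilon)$. Give $(\delta-\delta_0)/(\varepsilon\omega)$ the density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Then $I_0=10/(\varepsilon\omega)^2$. ∎

### Proof of Theorem 1

**(i)** Under the prior, the $S$ entries of the list are independent and identically distributed. Truthful answers therefore give $\mu(y)=y/S$. Reporting $y$ at true count $t$ costs $|t-y|$ and gains at most $s|t-y|/S\le|t-y|$, so the form is truthful. Equation (4) gives $I=1/(\omega S)$. The mean and variance of the estimator are immediate.

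**(ii)** Proposition 1(i) and the Cramér–Rao inequality give the lower bound $\omega S/n$. This equals the variance in (i) at $\delta_0$.

**(iii)** Let $\nu=S\mu$. Truthfulness at $s=S$ gives $\nu(a(1,u))-\nu(a(0,u))\le1$ for every $u$. By (4), the mean of this difference is $S\omega I=1$, so the difference equals one almost surely. Thus $\nu(Y)=X^*+R$, where $R=\nu(a(0,U))\ge0$ is independent of $X^*$.

Let $f$ be the probability function of $R$. Since $\Pr(X^*=1\mid\nu(Y)=t)=t/S$ on the support,

$$
(S-t)\,\delta_0\,f(t-1)=t\,(1-\delta_0)\,f(t)\qquad\text{for all real }t.
$$

If $t>0$ and $f(t)>0$, then $f(t-1)>0$. As $R\ge0$, the support consists of integers and contains zero. The displayed recursion is then that of $\operatorname{Binomial}(S-1,\delta_0)$.

**(iv)** Respondents with $s<1$ never lie, so every answer has positive probability. By the assumptions on the prior and on behavior, $\nu(y)=S\mu(y)$ is the mean true count among those who answer $y$.

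Write $t\to y$ if $y\ne t$ is reported with positive probability at count $t$. Since $s<S$ almost surely, this requires

$$
\nu(t)-\nu(y)>|t-y|.
$$

Suppose such lies occur, and choose $t\to y$ with $\nu(t)$ maximal. No lie ends at $t$, so $\nu(t)=t$. Hence $\nu(y)<t-|t-y|\le y$.

Let $t'$ be the smallest count at which $y$ is reported with positive probability. Then $t'\le\nu(y)<y$, so $t'\to y$ and

$$
\nu(t')>\nu(y)+y-t'\ge y.
$$

Some respondents with a count above $y$ must therefore report $t'$. For them, answer $y$ is both cheaper and less suspicious than $t'$. This is a contradiction. ∎

### Proof of Proposition 2

Fix $\varepsilon$. All limits are taken as $S\to\infty$ and are uniform in $c$ and $Q$. Note that $L\to\infty$, $\sigma\to\infty$ and $L/\sigma^2\to0$.

*Step 1: the posterior.* Let $T$ be any statistic with values in $[0,K]\cap(\mathbb Z/M)$, with $(X^*,T)$ independent of $R$. For real $y$ define, under the prior,

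$$
m(y)=\frac{\mathbb E[X^*e^{-H(y-T)}]}{\mathbb E[e^{-H(y-T)}]},\qquad T_y=[T]_{y-L}^{y+L}.
$$

On the grid, $m(y)=\Pr(X^*=1\mid T+R=y)$. Since $\sigma^2H'(y-T)=y-T_y$,

$$
m'(y)=\sigma^{-2}\operatorname{Cov}_y(X^*,T_y),
$$

where $\operatorname{Cov}_y$ refers to the prior reweighted by $e^{-H(y-T)}$. For $y\le-L$ or $y\ge L+K$, the variable $T_y$ is constant and $m'(y)=0$. So the censored answer has posterior $\mu(y)=m(y)$, including at the two endpoints.

The weights differ from each other by a factor of at most $e^{KL/\sigma^2}$. The reweighted distribution is therefore within total variation distance $KL/\sigma^2$ of the prior. A change of size $t$ in total variation alters the covariance of a $[0,1]$ variable and a $[0,K]$ variable by at most $2Kt$. Hence

$$
|m'(y)|\le\sigma^{-2}\big\{|\operatorname{Cov}(X^*,T_y)|+2K^2L/\sigma^2\big\}. \tag{A.3}
$$

Now take $T=T(V)$. The censored function $[\phi]_{y-L}^{y+L}$ satisfies the inequality in (5), and it exceeds $T_y$ by between $0$ and $1/M$. Thus

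$$
|\operatorname{Cov}(X^*,T_y)|=\omega\,|\mathbb E_1T_y-\mathbb E_0T_y|\le\omega(W+1/M).
$$

For large $S$, (A.3) gives

$$
|m'|\le\frac{\omega W+o(1)}{(1+\varepsilon)\lambda\omega WS}\le\frac1{\rho S}. \tag{A.4}
$$

*Step 2: truthfulness.* By (A.4), moving the answer by $x$ gains at most $|x|/\rho$. Consider a lie about $j$ facts and $l$ items, with $j+l\ge1$.

If $l\ge l_0$, then by (6) the cost is at least $(2L+K)/\rho$, which bounds every possible gain. If $l<l_0$, the answer moves by at most

$$
c(j)+\frac{1+l}M\le c(j)+\frac\varepsilon2\le\rho\,c(j+l).
$$

In neither case is the lie profitable. The control form was shown to be truthful in Section 4.1.

For linear costs with integer $\phi$ and $M=1$, there is no rounding error, and the answer moves by at most $j+l$. The same conclusions follow, and the remaining steps also apply.

*Step 3: moments of the answer.* Put $\ell=L/\sigma$, and let $f$ be the density on $\mathbb R$ proportional to $e^{-H}$. Direct integration gives $\int_{-L}^Lf=\Psi(\ell)$. Integration by parts gives $\int(H')^2f=\int H''f$, that is,

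$$
\int\big([r]_{-L}^L\big)^2f(r)\,dr=\sigma^2\Psi(\ell).
$$

By (3), this quantity is at least $\frac12\min(\sigma^2,L^2)$, which tends to infinity.

Let $\tilde R$ be $R$ plus an independent uniform variable on $[0,1/M)$. Because $|H'|\le L/\sigma^2$, the density of $\tilde R$ is within a factor $e^{\pm2L/\sigma^2}$ of $f$. Also $|Y-[\tilde R]_{-L}^L|\le K+1$. Hence

$$
\mathbb E_QY^2\le(1+o(1))\,\sigma^2\Psi(\ell). \tag{A.5}
$$

Let $\psi(t)=\mathbb E[t+R]_{-L}^{L+K}$, so that $h(v)=\psi(T(v))$. For almost every $t\in[0,K]$,

$$
\Pr(|\tilde R|<L-1)\le\psi'(t)\le\Pr(|\tilde R|<L+K+1).
$$

The function $x\mapsto\int_{-x}^xf$ is concave and vanishes at zero, and $L\to\infty$. So both bounds are $(1+o(1))\Psi(\ell)$. It follows that

$$
h(v)=\psi(0)+\Psi(\ell)\{\phi(v)+o(1)\},\qquad \Delta_h=\Psi(\ell)\{W+o(1)\}>0. \tag{A.6}
$$

*Step 4: the variance.* Unbiasedness follows from (8). By (A.6), the range of $h/\Delta_h$ is bounded. The control group therefore contributes $O(1/n_0)=O(\sqrt S/n)=o(\kappa/n)$ to the variance. By (A.5) and (A.6), the treatment group contributes at most

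$$
(1+o(1))\frac{\sigma^2}{nW^2\Psi(\ell)}=(1+o(1))(1+\varepsilon)\,\frac{\lambda\Psi(k)}{\Psi(\ell)}\cdot\frac\kappa n .
$$

Pass to a subsequence on which $k\to k_0\in[0,\infty]$. If $k_0<\infty$, then eventually $\lambda=2L/\bar c$, and so $\ell^2=\lambda k^2/(1+\varepsilon)$. The factor $\lambda\Psi(k)/\Psi(\ell)$ has the following limits.

- If $k_0=\infty$, then $\lambda\to1$ and $\ell\to\infty$. The limit is $1$.
- If $0<k_0<\infty$, then $\lambda\to1$. The limit is $\Psi(k_0)/\Psi(k_0/\sqrt{1+\varepsilon})$.
- If $k_0=0$, then $L=o(\sqrt S)$ and $\ell\to0$. By (3), the limit is $1+\varepsilon$.

By (3), these limits tend to one as $\varepsilon\to0$, uniformly in $k_0$. A sufficiently small $\varepsilon$ completes the proof. ∎

### Proof of Theorem 2

Since $\kappa\ge\omega S/K$, eventually $n\ge S$. Proposition 2 gives

$$
\mathcal R_n\le\mathcal R_n^{\rm tr}\le(1+o(1))\kappa/n.
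$$

Proposition 1(iii) and Corollary 1, with $\varepsilon\to0$ slowly, give $\mathcal R_n^{\rm tr}\ge(1-o(1))\kappa/n$.

For $\mathcal R_n$, use the prior of Proposition 1(i) when $k\ge1$ and that of Proposition 1(ii) when $k<1$. Since $D\le\bar c$, every equilibrium of every form then has

$$
I\le I^*=\frac{W\min(1,k^2)}{\omega S}.
$$

By (3), $nI^*\to\infty$. Corollary 1 yields

$$
\mathcal R_n\ge(1-o(1))\,\frac{\Psi(k)}{\min(1,k^2)}\cdot\frac\kappa n .
$$

The middle factor is at least $1/2$, which proves (ii). For a fixed cost function, either $k=\infty$ or $k\to0$. The factor then tends to one, which proves (i). Formula (1) follows from (2) and (3). ∎

### Proof of Corollary 2

Unbiasedness follows from (8). Since $\operatorname{Var}\bar G_g=O(1/n_0)=o(\kappa/n)$, Proposition 2 gives the upper bound. Along the family $Q_\delta$ the target is $\mathbb E_0g+\delta\Delta_g$, so the lower bounds are multiplied by $\Delta_g^2$. ∎

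## B An Extension: Approximate Knowledge of the Prior

The control form of Section 4.1 is tailored to $P$. Adding noise to it gives a margin for error that does not shrink as $S$ grows.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. Fix $K$, $P$ and $\beta>0$, and compute $\kappa$ from $P$. There is an $\eta>0$ such that the following holds for all sufficiently large $S$, all cost functions and all $n\ge S$. One survey is truthful under every prior whose marginal on $V$ is within total variation distance $\eta$ of $P$. It has an estimator that, for every $Q$, is unbiased with variance at most $(1+\beta)\kappa/n$.*

*Proof.* Keep the treatment form. Changing the prior adds at most $2K\eta$ to the covariance in (A.3). So (A.4), and hence truthfulness, still holds if $2K\eta<\omega\varepsilon/3$.

In the control group, the respondent forms $(A^0,A^1)$ as before but does not report it. Using one private coin for each possible pair, she generates a bit $B$ with

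$$
\Pr(B=1\mid V,A^0,A^1)=\frac{h(A^0)+h(A^1)-2\min h}{2(\max h-\min h)}.
$$

She reports (7) with $B$ in place of $T(V)$ and $\zeta\sigma^2$ in place of $\sigma^2$, for a fixed $\zeta\in(0,1)$.

Under $P$, the bit is independent of $X^*$. Under any of the nearby priors, the covariance in (A.3) is therefore at most $2K\eta$. If $2K\eta<\zeta\omega$, the posterior again has slope at most $1/(\rho S)$ for large $S$. Falsifying $j\ge1$ entries among the facts, profiles and coins moves $B$ by at most $1\le c(j)$. Step 2 of the proof of Proposition 2 then shows that this form is truthful.

The mean answer given $B$ is a known affine function of $B$. Inverting it gives an unbiased score for $B$. By Step 3 and the monotonicity of $\Psi$, the variance of this score is at most

$$
(1+o(1))\frac{\zeta\sigma^2}{\Psi(\ell/\sqrt\zeta)}\le(1+o(1))\frac{\zeta\sigma^2}{\Psi(\ell)}=O(\zeta\kappa).
$$

An affine transformation of the mean score has the same expectation as $\bar G_h$, and we use it in (9) instead.

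Assign $\lceil\sqrt\zeta\,n\rceil$ respondents to the control group. Since $(\max h-\min h)/\Delta_h=O(1)$, this group contributes $O(\sqrt\zeta\,\kappa/n)$ to the variance. The contribution of the treatment group is multiplied by $(1+o(1))/(1-\sqrt\zeta)$. Choose $\varepsilon$ and $\zeta$ small, and then choose $\eta$ to satisfy the two inequalities above. ∎
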